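# Belief Propagation with Strong Potentials: Symmetric Message Errors Do Not Accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implementations of belief propagation (BP) round, sample or drop their messages. The standard guarantees that such errors stay small require the potentials to be weak relative to the degrees of the graph. We show that on binary symmetric trees, with observations drawn from the model, no such condition is needed. Suppose that every exact message carries some minimum amount of information, and that the approximation treats the two states alike. Then a small expected Kullback–Leibler error $\delta$ in every message causes an expected error of at most $C\delta$ in the belief. This holds at every finite potential strength, with $C$ independent of the depth and degrees of the tree. Neither hypothesis can be omitted. The proof bounds the transmission of errors by a Kalman recursion. We also treat regular and Poisson trees observed only at their leaves, at every noise level except the Kesten–Stigum point, and loopy BP on tree-like neighborhoods.

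**Keywords:** belief propagation, message errors, quantization, Kullback–Leibler divergence, broadcasting on trees

## 1. Introduction

Belief propagation (Pearl, 1988) is rarely run exactly. Messages are stored in a few bits, estimated from samples, lost in transmission, or computed from estimated potentials. Each error may be small, but the number of messages behind a belief grows exponentially with the number of iterations.

Ihler, Fisher and Willsky (2005) analyzed this problem in two ways. Their worst-case analysis, in terms of dynamic range, is rigorous; see also Mooij and Kappen (2005) and Shi et al. (2010). Their second analysis averages the Kullback–Leibler (KL) error over the observations, as Boyen and Koller (1998) had done for chains. It rests on three approximations that are false in general.

Consider binary variables on a tree with $d$ children per node and correlation $\theta$ across each edge. Both analyses give a total error proportional to the injected error only when $d\theta<1$. Treating the errors as uncorrelated extends this, heuristically, to $d\theta^2<1$. Some threshold is unavoidable for worst-case observations. The remaining question is whether there is one for *typical* observations.

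The difficult range is $d\theta^2>1$, above the threshold of Kesten and Stigum (1966). There, most of what is known concerns changes at the leaves. Insensitivity to noise in the leaves was proved for large $d\theta^2$ by Mossel et al. (2016), for $d\theta^2>3.513$ by Abbe et al. (2021), and in full by Yu and Polyanskiy (2024). The last is the closest earlier result. It compares exact posteriors under better and worse observations. A rounded or mismatched message need not be the posterior for any observation, so that comparison does not apply.

Hopkins and Li (2024) allow adversarial changes to the leaves when $d\theta^2$ is large compared with $\log d$. Hopkins et al. (2026) use a stability bound for BP whose constant depends on the number of iterations. In the other direction, Jain et al. (2019) show that no fixed number of bits per message suffices all the way down to the Kesten–Stigum threshold.

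We prove that, for errors that treat the two states alike, there is no threshold in the potential strength. To our knowledge this is the first depth-independent bound for such errors in every message that covers all strengths. Sections 2 and 3 give the model and the results. Section 4 introduces two error measures and follows them through a BP update. Section 5 sums the errors over trees and treats graphs with cycles, and Section 6 shows why the hypotheses are needed.

## 2. Graphical Models

Take a finite tree with root $r$, and let $\Gamma_t$ be the set of children of node $t$. The root variable $x_r$ is uniform on $\{\pm1\}$. Every other $x_t$ agrees with its parent with probability $(1+\theta_t)/2$, independently across edges. After relabeling states we may assume $\theta_t\ge0$. The strength $\log d(\psi)$ of the edge, in the sense of Ihler et al. (2005), is $\operatorname{artanh}\theta_t$.

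Each node has an observation $y_t$ of $x_t$, and the observations are conditionally independent. They are *symmetric*: there is an involution $y\mapsto\bar y$, called the flip, which exchanges the laws of $y_t$ given $x_t=+1$ and given $x_t=-1$. An observation may be uninformative, and any random seed used at $t$ is counted as part of $y_t$. We write $\lambda_t=\frac12\log[p(y_t|+)/p(y_t|-)]$ and assume that it is finite, except possibly at leaves. The symbol $\mathbb E$ denotes expectation under this model.

### 2.1 Belief Propagation

We identify a distribution on $\{\pm1\}$ with half its log-odds $h$, so that its mean is $\tanh h$. The product $H_t$ at node $t$, and the message $h_t$ from $t$ to its parent, are

$$H_t=\lambda_t+\sum_{u\in\Gamma_t}h_u,\qquad h_t=f_t(H_t),\qquad f_t(a)=\operatorname{artanh}(\theta_t\tanh a).$$

The belief $H_r$ is the exact posterior of $x_r$.

Define $W_t(a)=\big(\theta_t^2+(1-\theta_t^2)\cosh^2a\big)^{1/2}\ge1$. Direct computation gives

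$$\cosh f_t=\frac{\cosh}{W_t},\quad \sinh f_t=\frac{\theta_t\sinh}{W_t},\quad f_t'=\frac{\theta_t}{W_t^2},\quad \sinh\big(f_t(a)-f_t(b)\big)=\frac{\theta_t\sinh(a-b)}{W_t(a)W_t(b)}.\tag{1}$$

### 2.2 Information in a Message

A symmetric observation of a uniform sign, with posterior $h$, has *information* $q=\mathbb E\tanh^2h$ and *signal-to-noise ratio* (SNR) $s=q/(1-q)$. Thus $\mathbb E\operatorname{sech}^2h=1/(1+s)$. The inequalities below are standard in reconstruction on trees (compare Evans et al., 2000). We also need a case of equality.

**Lemma 1.** *Two conditionally independent symmetric observations, with finite posteriors $h,h'$, jointly have SNR at least $s+s'$ and information at most $q+q'$. If $s,s'>0$, the SNR equals $s+s'$ only when $|h|$ and $|h'|$ are constant.*

*Proof.* By symmetry, $a=\tanh^2h$ and $a'=\tanh^2h'$ are independent. Given their values, the signs of $h$ and $h'$ agree with probability $(1+\sqrt{aa'})/2$. Hence

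$$\mathbb E\operatorname{sech}^2(h+h')=\mathbb E\,\frac{(1-a)(1-a')}{1-aa'}.$$

The fraction is at least $1-a-a'$. It is concave in each argument, strictly so when the other lies in $(0,1)$. At $(q,q')$ it equals $1/(1+s+s')$. Apply Jensen's inequality to each argument in turn. □

### 2.3 Message Approximations

Approximate BP adds an error $\xi_t$ to each message:

$$\hat H_t=\lambda_t+\sum_{u\in\Gamma_t}\hat h_u,\qquad \hat h_t=f_t(\hat H_t)+\xi_t.$$

The accumulated errors are $e_t=\hat h_t-h_t$ and $E_t=\sum_{u\in\Gamma_t}e_u$.

Fix $\theta\in(0,1)$ and $\eta>0$, and put $J=\operatorname{artanh}\theta$. We impose three conditions at every $t\ne r$.

* **(A1) Finite strength.** $\theta_t\le\theta$ and $|\hat h_t|\le J$.
* **(A2) Symmetric errors.** $\hat h_t$ is a function of the observations in the subtree of $t$, and it changes sign when all of them are flipped.
* **(A3) Informative messages.** $\mathbb E\tanh^2h_t\ge\eta$.

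Exact messages lie in $[-J,J]$, so the second part of (A1) can be enforced by clipping. Condition (A2) does not ask the errors to be random or unbiased. For example, they may make every message overconfident. Condition (A3) concerns only the exact model. It holds if the $\theta_t$ and the information in each $y_t$ are bounded below.

The KL-divergence is $D(a\|b)=\log\cosh b-\log\cosh a-(b-a)\tanh a$. Therefore

$$\tfrac12(1-\theta^2)(a-b)^2\le D(a\|b)\le\tfrac12(a-b)^2\qquad\text{for }a,b\in[-J,J].\tag{2}$$

## 3. Overview of Results

**Theorem 2 (Errors do not accumulate).** *For every $\theta<1$ and $\eta>0$ there are $C<\infty$ and $\delta_0>0$ with the following property. On any finite tree satisfying (A1)–(A3), if*

$$\mathbb E\,D\big(f_t(\hat H_t)\,\|\,\hat h_t\big)\le\delta\le\delta_0\qquad\text{for every }t\ne r,$$

*then $\mathbb E\,D(H_r\|\hat H_r)\le C\delta$.*

By (2), this gives the following expected KL errors, uniformly over trees, once the perturbation is small enough.

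1. Rounding each message toward zero on a uniform $b$-bit grid costs $O(4^{-b})$.
2. Replacing each message by the uniform message with probability $p$ costs $O(p)$.
3. Using edge strengths in $[0,J]$ that are wrong by at most $\gamma$ costs $O(\gamma^2)$.

Theorem 8 gives the same bound for regular and Poisson trees observed only at their leaves, whenever $d\theta^2\neq1$. Theorem 10 bounds the distance of approximate loopy BP from the true posterior.

The main new ingredient is a class of odd test functions, defined in (3) below. The two operations of BP act on its parameter exactly as a Kalman filter acts on an SNR. The total effect of errors can then be bounded by a flow that starts at the root with mass at most one.

## 4. Bias and Variance Measures

### 4.1 Motivation

Errors arriving from different children are correlated, because each is correlated with $x_t$. A change of measure removes this correlation.

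For a symmetric observation with law $P$ and posterior $h$, let $dQ=\operatorname{sech}h\,dP$. The two conditional laws are $e^{\pm h}dQ$, so $Q$ is their geometric mean. It is flip-invariant, and the measures $Q$ of conditionally independent observations multiply. This Bhattacharyya weighting is standard in coding theory (Richardson and Urbanke, 2008) and was applied to trees by Abbe et al. (2021).

On the observations in the subtree of $t$, define

$$dR_t=\operatorname{sech}H_t\,dP,\qquad dQ_t=\operatorname{sech}h_t\,dP.$$

If $t$ is not a leaf, then $R_t$ is the product of the measures $Q_u$, $u\in\Gamma_t$, and the measure $Q$ of $y_t$. Also $dQ_t=W_t(H_t)\,dR_t$.

Under $R_t$ the incoming errors are independent and symmetric. The factor $W_t$ couples them again, however, so we must also track the correlation between the error and the message.

For $\tau\ge0$, let

$$F_\tau(a)=\frac{\cosh a}{\cosh^2a+\tau},$$

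and let $\mathcal G_\tau$ be the set of odd functions $G$ such that

$$|G(a)-G(b)|\le\frac{|\sinh a-\sinh b|}{\cosh a\cosh b+\tau}\qquad\text{for all }a,b.\tag{3}$$

Taking $b=-a$ shows that $|G|\le1$. Differentiation shows that $|F_\tau'|\le F_\tau\le1$.

The *bias* and *variance* at node $t$ are

$$B_t(\tau)=\sup_{G\in\mathcal G_\tau}\Big|\int G(H_t)E_t\,dR_t\Big|,\qquad V_t(\tau)=\int F_\tau(H_t)\sinh^2E_t\,dR_t.$$

Both are zero at leaves. The $\chi^2$-divergence of $H_t$ from $\hat H_t$ is $\operatorname{sech}^2H_t\sinh^2E_t$, so

$$\mathbb E\,D(H_t\|\hat H_t)\le\mathbb E\big[\operatorname{sech}^2H_t\sinh^2E_t\big]=V_t(0).\tag{4}$$

### 4.2 Additivity and Error Contraction

We first consider the product operation.

**Lemma 3 (Product).** *Let a symmetric observation have finite posterior $h$, measure $Q$ and SNR $s$. Write $(Q\phi)(a)=\int\phi(a+h)\,dQ$. Then $QF_\tau\le F_{\tau+s}$ and $Q\mathcal G_\tau\subset\mathcal G_{\tau+s}$.*

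*Proof.* Adjoin a conditionally independent binary observation with posterior $\pm a$. Its SNR is $\sinh^2a$, and its measure $Q$ gives mass $\frac12\operatorname{sech}a$ to each outcome. Let $H$ be the combined posterior and $w=\operatorname{sech}^2H$. Since $QF_\tau$ is even, Jensen's inequality and Lemma 1 give

$$\operatorname{sech}a\,(QF_\tau)(a)=\mathbb E\frac{w}{1+\tau w}\le\frac{1}{1/\mathbb Ew+\tau}\le\frac1{\cosh^2a+s+\tau}.$$

This proves the first claim.

For the second, use $\cosh(z+x)\cosh(z-x)=\cosh^2z+\sinh^2x$ to rewrite (3) as

$$|G(z+x)-G(z-x)|\le2\sinh x\;F_{\tau+\sinh^2x}(z)\qquad(x\ge0).$$

Apply $Q$ in the variable $z$ and use the first claim. Finally, $QG$ is odd because $Q$ is flip-invariant. □

Both kinds of test function cross an edge with the same factor.

**Lemma 4 (Convolution).** *Let $\sigma\ge0$ and $k=\theta_t^2/\big(1+(1-\theta_t^2)\sigma\big)$. Then*

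$$\theta_t^2\,(F_\sigma\circ f_t)/W_t=kF_{k\sigma}.$$

*If $G$ is odd and satisfies (3) on $[-J,J]$ with parameter $\sigma$, then*

$$\theta_t\,(G\circ f_t)/W_t\in k\,\mathcal G_{k\sigma}.$$

*Proof.* By (1), $F_\sigma(f_t(a))/W_t(a)=\cosh a/(\cosh^2a+\sigma W_t(a)^2)$. Substituting the definition of $W_t$ gives the first claim.

For the second, by symmetry we may assume $a\ge|b|$. Write $a'=f_t(a)$, $b'=f_t(b)$, $W_a=W_t(a)$ and $W_b=W_t(b)$. Then $a'\ge|b'|$, and both numbers $\alpha_\pm=\frac12(W_b^{-1}\pm W_a^{-1})$ are nonnegative. We have

$$\frac{G(a')}{W_a}-\frac{G(b')}{W_b}=\alpha_+\big(G(a')-G(b')\big)-\alpha_-\big(G(a')-G(-b')\big).$$

Apply (3) to both differences, and then (1). The absolute value is at most

$$\frac{\sinh a'/W_b-\sinh b'/W_a}{\cosh a'\cosh b'+\sigma}=\frac{\theta_t(\sinh a-\sinh b)}{\cosh a\cosh b+\sigma W_aW_b}.$$

By Cauchy–Schwarz, $W_aW_b\ge\theta_t^2+(1-\theta_t^2)\cosh a\cosh b$. After multiplication by $\theta_t$, the bound is therefore at most $k(\sinh a-\sinh b)/(\cosh a\cosh b+k\sigma)$. □

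For a child $u$ of $t$, let $s_{t\setminus u}$ be the joint SNR about $x_t$ of $y_t$ and the subtrees of the other children. Given $\tau\ge0$, define

$$\sigma_u=\tau+s_{t\setminus u},\qquad k_u=\frac{\theta_u^2}{1+(1-\theta_u^2)\sigma_u},\qquad\tau_u=k_u\sigma_u.\tag{5}$$

These are the measurement and prediction steps of a Kalman filter moving from $t$ to $u$. Note that $\tau_u\le T:=\theta^2/(1-\theta^2)$.

**Lemma 5 (One update).** *Assume (A1) and (A2). Let $t$ have $d$ children, and let each $Q_u$ have mass at most $\beta\le1$. Put $\zeta_u^2=\mathbb E\xi_u^2$ and $\epsilon_u^2=V_u(0)+\zeta_u^2$. Then, with $C$ depending only on $\theta$,*

$$B_t(\tau)\le\sum_uk_uB_u(\tau_u)+C\beta^{d-1}\sum_u(\zeta_u+\epsilon_u^2),$$

$$\begin{aligned}V_t(\tau)\le{}&\sum_uk_uV_u(\tau_u)+C\beta^{d-1}\sum_u\epsilon_u\zeta_u\\&+C\beta^{d-2}\sum_{u\ne v}\big(B_u(0)+\zeta_u+\epsilon_u^2\big)\epsilon_v+\sum_{A\subset\Gamma_t,\,|A|\ge3}\beta^{d-|A|}\prod_{u\in A}(C\epsilon_u).\end{aligned}$$

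*Proof.* Write $e_u=\Delta_u+\xi_u$, where $\Delta_u=f_u(\hat H_u)-f_u(H_u)$. All three quantities lie in $[-2J,2J]$. At a leaf $\Delta_u=0$, and the terms arising from it below are absent. Otherwise (1) gives

$$\sinh^2\Delta_u\le\theta_u^2\sinh^2E_u\,/\,W_u(H_u)^2.\tag{6}$$

Since $W_u^2\ge(1-\theta^2)\cosh^2$, we obtain $\mathbb E\Delta_u^2\le CV_u(0)$ and $\mathbb Ee_u^2\le C\epsilon_u^2$.

Next, $|f_u''|\le2/W_u^2\le C\operatorname{sech}^2$, and $\operatorname{sech}^2(a+z)\le e^{2|z|}\operatorname{sech}^2a$. Taylor's formula gives

$$|\Delta_u-f_u'(H_u)E_u|\le C\operatorname{sech}^2H_u\int_0^{|E_u|}(|E_u|-z)e^{2z}dz\le C\operatorname{sech}^2H_u\sinh^2E_u.$$

The expectation of the right side is $CV_u(0)$. Moreover $dQ_u\le dP$ and $f_u'(H_u)\,dQ_u=\theta_uW_u(H_u)^{-1}dR_u$. Hence, for $G,\sigma,k$ as in Lemma 4,

$$\Big|\int G(h_u)e_u\,dQ_u\Big|\le kB_u(k\sigma)+C\sup|G|\,(\zeta_u+\epsilon_u^2).\tag{7}$$

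*Bias.* Let $G\in\mathcal G_\tau$. Integrating out all inputs except $u$ gives

$$\int G(H_t)e_u\,dR_t=\int G_u(h_u)e_u\,dQ_u.$$

Here $|G_u|\le\beta^{d-1}$, and $G_u\in\mathcal G_{\sigma_u}$ by Lemma 3. Apply (7) and sum over $u$.

*Variance.* Put $z_u=\exp(2e_u)-1$, so that $\int|z_u|\,dQ_u\le C\epsilon_u$. Flip invariance allows us to replace $\cosh2E_t$ by $\exp(2E_t)$ in the integral defining $V_t$. Therefore

$$V_t(\tau)=\frac12\sum_{\emptyset\ne A\subset\Gamma_t}\int F_\tau(H_t)\prod_{u\in A}z_u\,dR_t.$$

For $|A|\ge3$, use $F_\tau\le1$ and the product form of $R_t$. This gives the last sum in the statement.

For $A=\{u\}$, integrating out the other inputs produces an even function $\phi\le\min(F_{\sigma_u},\beta^{d-1})$. By flip invariance the term equals $\int\phi(h_u)\sinh^2e_u\,dQ_u$. Now

$$\sinh^2e_u\le\sinh^2\Delta_u+C\big(|\Delta_u\xi_u|+\xi_u^2\big).$$

By (6), Lemma 4 and Cauchy–Schwarz, the term is at most $k_uV_u(\tau_u)+C\beta^{d-1}\epsilon_u\zeta_u$.

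For $A=\{u,v\}$, integrating out the other inputs leaves a function $\phi(h_u+h_v)$ with $|\phi|,|\phi'|\le\beta^{d-2}$. Fix $h_v$ and write $z_u=2e_u+O(e_u^2)$. Since $e_u$ is odd, only the odd part of $a\mapsto\phi(a+h_v)$ contributes to its integral against $e_u$.

Multiplied by $(1-\theta^2)\beta^{2-d}$, this odd part satisfies (3) on $[-J,J]$ with parameter $0$. So (7) bounds the integral over the subtree of $u$ by $C\beta^{d-2}(B_u(0)+\zeta_u+\epsilon_u^2)$. Integration against $|z_v|\,dQ_v$ contributes a factor $C\epsilon_v$. □

## 5. Applying the Measures to Trees and Graphs with Cycles

Starting from a node $t$ and a parameter $\tau\in[0,T]$, iterate (5) downward. For a descendant $v$, let $K_v$ be the product of the factors $k$ along the path from $t$ to $v$, with $K_t=1$. By Lemma 5, $K_v$ is the weight with which an error term at $v$ reaches $t$.

### 5.1 Path-Counting

Let $S_t$ be the SNR of the subtree of $t$ about $x_t$, and let $s_t$ be the SNR of the message $h_t$. An edge multiplies information by $\theta_t^2$, so

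$$s_t=\frac{\theta_t^2S_t}{1+(1-\theta_t^2)S_t}\le T.$$

Put $\bar s_t=\sum_{u\in\Gamma_t}s_u$. By Lemma 1, the *gain* $g_t=S_t-\bar s_t$ is at least the SNR of $y_t$. Even without local observations, the gain cannot remain near zero along a long path.

**Lemma 6.** *Given $\theta$, $\eta$ and $d_0$, there are $\gamma>0$ and an integer $L$ with the following properties. Consider nodes having between $1$ and $d_0$ children, whose incoming messages all have information at least $\eta$.*

*(a) Any such node with at least three children has $g_t\ge\gamma$.*

*(b) Among any $L$ consecutive such nodes on a downward path, at least one has $g_t\ge\gamma$.*

*Proof.* See Appendix A. □

**Theorem 7 (Total weight of paths).** *Under (A1) and (A3) there are $C<\infty$ and $\rho<1$, depending only on $\theta$ and $\eta$, such that for every $t$, $\tau\in[0,T]$ and $n$,*

$$\sum_{v\ :\ v\text{ is }n\text{ levels below }t}K_v\le C\rho^n.$$

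*Proof.* We may assume that the tree has an edge. Let $\Pi_t(\tau)=S_t/(1+\tau+S_t)$, with value $1$ if $S_t=\infty$. By (A3),

$$c_0:=\frac{\eta}{1+T+\eta}\le\Pi_t(\tau)\le1.$$

Substitution in (5) gives the identity

$$k_u\Pi_u(\tau_u)=\frac{\theta_u^2S_u}{1+\sigma_u+S_u+(1-\theta_u^2)\sigma_uS_u}=\frac{s_u}{1+\sigma_u+s_u}.$$

By Lemma 1, $\sigma_u+s_u\ge\tau+\bar s_t$. Hence

$$\sum_{u\in\Gamma_t}k_u\Pi_u(\tau_u)\le\frac{\bar s_t}{1+\tau+\bar s_t}\le\Pi_t(\tau).\tag{8}$$

The ratios $k_u\Pi_u(\tau_u)/\Pi_t(\tau)$ are thus the transition probabilities of a downward random walk, which is killed with the remaining probability. We show that it is killed at a uniform rate.

Each $Q_u$ has mass $\mathbb E\operatorname{sech}h_u\le\beta:=\sqrt{1-\eta}$. At a node with $d$ children, the inequality $\operatorname{sech}^2\le\operatorname{sech}$ therefore gives $1/(1+s_{t\setminus u})\le\beta^{d-1}$. The left side of (8) is then at most $dT\beta^{d-1}$. Choose $d_0$ so that this is at most $c_0/2$ for all $d>d_0$. At such nodes the walk is killed with probability at least $1/2$.

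If $d\le d_0$ and $g_t\ge\gamma$, the killing probability is at least

$$\frac{g_t}{S_t}\cdot\frac{1+\tau}{1+\tau+\bar s_t}\ge\frac{\gamma}{(\gamma+d_0T)(1+d_0T)}.$$

By Lemma 6, in any $L$ steps the walk meets a leaf or a node of one of these two kinds. It therefore survives $n$ steps with probability at most $(1-c)^{\lfloor n/L\rfloor}$, for some $c(\theta,\eta)>0$. This probability equals $\sum_vK_v\Pi_v(\tau_v)/\Pi_t(\tau)$, which is at least $c_0\sum_vK_v$. □

### 5.2 Steady-State Errors

*Proof of Theorem 2.* By (2), $\mathbb E\xi_u^2\le\zeta^2:=2\delta/(1-\theta^2)$ for all $u$.

Suppose that the children of $t$ satisfy $B_u(0)\le\nu$ and $V_u(0)\le\epsilon^2$, where $\zeta\le\epsilon$. Apply Lemma 5 with $\beta=\sqrt{1-\eta}$. Its last sum is at most $\binom d3(C\epsilon)^3(\beta+C\epsilon)^{d-3}$. Since $\beta<1$, there are $\epsilon_0>0$ and $C_1\ge1$, independent of $d$, such that for $\epsilon\le\epsilon_0$,

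$$\begin{aligned}B_t(\tau)&\le\sum_uk_uB_u(\tau_u)+C_1(\zeta+\epsilon^2),\\V_t(\tau)&\le\sum_uk_uV_u(\tau_u)+C_1\epsilon\,(\zeta+\nu+\epsilon^2).\end{aligned}\tag{9}$$

By Theorem 7, the sum of $K_v$ over any subtree is at most a constant $\Lambda\ge1$. Set

$$\nu=2C_1\Lambda\zeta,\qquad\epsilon=2C_1\Lambda(1+C_1\Lambda)\zeta.$$

Choose $\delta_0$ small enough that $\epsilon\le\epsilon_0$ and $\epsilon^2\le\zeta$.

We prove by induction on height that $B_t(0)\le\nu$ and $V_t(0)\le\epsilon^2$. This holds at the leaves. If it holds at all strict descendants of $t$, then (9) is valid throughout the subtree of $t$. Iterating it gives

$$B_t(0)\le2C_1\Lambda\zeta=\nu,\qquad V_t(0)\le C_1\Lambda\,\epsilon\,(2\zeta+\nu)=\epsilon^2.$$

At the root, (4) yields $\mathbb E\,D(H_r\|\hat H_r)\le\epsilon^2=C\delta$. □

For trees of bounded degree, (9) also follows from Lemma 5 with $\beta=1$. In that case (A3) may be replaced by any uniform bound $\Lambda$ on the path sums. Since $k_u\le\theta_u^2$, one sufficient condition is

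$$\sup_t\sum_{u\in\Gamma_t}\theta_u^2<1,\tag{10}$$

with constants depending on the margin and the degree bound. This is the sum-of-squares condition suggested by the stochastic analysis of Ihler et al. (2005).

### 5.3 Observations at the Leaves Only

The Poisson tree is the local limit of the two-community block model. It contains long thin branches, so (A3) fails and an averaged argument is needed.

**Theorem 8.** *Take the $d$-ary tree, or the Galton–Watson tree with Poisson($d$) offspring, cut at depth $n$. Let all edges have correlation $\theta_0$, with $d\theta_0^2\ne1$. Suppose that only the nodes at depth $n$ have informative observations, through a fixed symmetric channel of information $q_0\in(0,1]$. Under (A1) and (A2), the conclusion of Theorem 2 holds with constants independent of $n$.*

*In the Poisson case, expectations include the tree, and each $\hat h_t$ is computed by a rule depending only on the level of $t$ and on its subtree with its observations.*

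*Proof.* For the $d$-ary tree with $d\theta_0^2<1$, use (10). If $d\theta_0^2>1$, Lemma 1 gives $S_t\ge d\theta_0^2S_u/(1+(1-\theta_0^2)S_u)$ for a child $u$. Thus $S_t$ is at least the smaller of the leaf SNR and $(d\theta_0^2-1)/(1-\theta_0^2)$, and (A3) holds.

For the Poisson tree, average $B_t$ and $V_t$ over the subtree of a node at depth $n-j$. Given the number of children, their subtrees are independent, and $(k_u,\tau_u)$ depends only on the subtrees other than that of $u$. The expected number of $i$-element sets of children is $d^i/i!$.

Lemma 5 with $\beta=1$, together with Cauchy–Schwarz, therefore gives (9) for the averages. The sums over children are replaced by the positive operator

$$(\mathcal K\phi)_j(\tau)=\mathbb E\sum_uk_u\,\phi_{j-1}(\tau_u),\qquad(\mathcal K\phi)_0=0.$$

The induction of Section 5.2 applies once $\sum_i\mathcal K^i1$ is uniformly bounded. For $d\theta_0^2<1$ this follows from $k_u\le\theta_0^2$.

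Suppose $d\theta_0^2>1$. Let $Z$ be the sum of $\tanh\lambda_v$ over the observed descendants of $t$. Counting pairs by their last common ancestor gives

$$\mathbb E[x_tZ]=q_0(d\theta_0)^j,\qquad\mathbb EZ^2=q_0d^j+q_0^2\sum_{i<j}d^i(d\theta_0)^{2(j-i)}.$$

Hence $\mathbb E\tanh^2H_t\ge(\mathbb E[x_tZ])^2/\mathbb EZ^2\ge\eta_0$ for some $\eta_0>0$ independent of $j$. With probability at least $\eta_0/2$ over the tree, the subtree thus has information at least $\eta_0/2$. It follows that $p_j(\tau)=\mathbb E\,\Pi_t(\tau)$ is bounded below, uniformly in $j$ and $\tau\in[0,T]$.

For $j\ge1$, with probability bounded below, $t$ has exactly three children, each sending information at least $\theta_0^2\eta_0/2$. On that event Lemma 6(a) gives a uniform gap in (8). Inequality (8) itself does not require (A3). Therefore $\mathcal Kp\le(1-c)p$ for some $c>0$, and $\mathcal K^i1\le C(1-c)^i$. □

### 5.4 Graphs with Cycles

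To compare with true marginals on a graph with cycles, we must bound the effect of distant variables. The next lemma is a version, with a uniform rate on arbitrary trees, of the boundary irrelevance studied by Abbe et al. (2021) and Yu and Polyanskiy (2024).

**Lemma 9.** *Let a tree of depth $n\ge1$ satisfy (A3) and $\theta_t\le\theta$. Let $H_r^*$ be the posterior when the variables at depth $n$ are also revealed. Then $\mathbb E(\tanh H_r^*-\tanh H_r)^2\le C\rho^n$.*

*Proof.* Reveal each variable at depth $n$ independently with probability $\alpha$. This preserves symmetry and (A3). Let $q(\alpha)$ be the resulting information at the root. By orthogonality of conditional expectations, the quantity to be bounded is $q(1)-q(0)$, and

$$q'(\alpha)=\sum_v\mathbb E(m_v^+-m_v^-)^2.$$

Here $m_v^+$ and $m_v^-$ are the root's posterior means with $x_v$ revealed and withheld.

Regard the messages computed without $x_v$ as approximations to those computed with it. Then $\mathbb E(m_v^+-m_v^-)^2\le V_r(0)$. If the parent $t$ of $v$ has $d_t$ children, then $V_t(\tau)\le\beta^{d_t}\sinh^2(2J)$, where $\beta=\sqrt{1-\eta}$.

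Above $t$ no error is injected, and each node receives at most one erroneous message. Lemma 5 therefore gives $V_r(0)\le K_t\beta^{d_t}\sinh^2(2J)$. The weight $K_t$ does not depend on the observation channels below $t$. Summing over $v$ and applying Theorem 7 gives

$$q'(\alpha)\le C\sum_{t\text{ at depth }n-1}K_t\,d_t\beta^{d_t}\le C'\rho^n.\qquad\square$$

Now place independent uniform signs on the nodes of any finite graph. On each edge, independently observe a sign $y_{st}$ equal to $x_sx_t$ with probability $(1+\theta_{st})/2$, where $0<\theta_{\min}\le\theta_{st}\le\theta$. At each node make a symmetric observation with finite log-odds and information at least $q_0>0$. The posterior has pairwise potentials $1+\theta_{st}y_{st}x_sx_t$.

Run loopy BP from uniform messages, replacing each computed message $h$ by $\phi(h,U)\in[-J,J]$. Here $U$ is a fresh random seed with a symmetric law, and $\phi(-h,-U)=-\phi(h,U)$.

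**Theorem 10.** *There are $C<\infty$, $\delta_0>0$ and $\rho<1$, depending only on $\theta$, $\theta_{\min}$ and $q_0$, with the following property. Suppose that each replacement has expected KL error at most $\delta\le\delta_0$. If the ball of radius $n$ about $r$ induces a tree, the belief after $n$ iterations satisfies*

$$\mathbb E\big(\tanh\hat H_r-\mathbb E[x_r\mid\mathbf y]\big)^2\le C(\delta+\rho^n),$$

*where $\mathbf y$ comprises all the observations in the graph.*

*Proof.* Condition on the edge observations in the ball, and relabel states so that they all equal $+1$. The rule $\phi$ commutes with this relabeling, so conditioning does not change the expected errors. We obtain the model of Section 2, with $\eta=\theta_{\min}^2q_0$. Theorem 2 and Pinsker's inequality give $\mathbb E(\tanh\hat H_r-\tanh H_r)^2\le C\delta$.

Given the variables at depth $n$ and the observations in the ball, the remaining observations are independent of $x_r$. Hence

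$$\mathbb E\big(\mathbb E[x_r\mid\mathbf y]-\tanh H_r\big)^2\le\mathbb E(\tanh H_r^*-\tanh H_r)^2,$$

and Lemma 9 completes the proof. □

## 6. Asymmetric Errors and Uninformative Messages

Without (A2), arbitrarily small errors can have an effect of constant size, even under (10).

**Proposition 11.** *There are $d$, $\theta_0$ and an observation channel such that the complete $d$-ary trees satisfy (A3) and (10), and the following holds. For every $0<\gamma\le1/(16d)$, the constant errors $\xi_t=\gamma$ give $\mathbb E|\tanh\hat H_r-\tanh H_r|\ge1/(16d)$ on the tree of some depth.*

*Proof.* Take $\theta_0^2=1/(2d)$, with $d$ so large that $d\theta_0\operatorname{sech}^23\ge4$ and $\operatorname{artanh}\theta_0\le1/2$. Then (A1) holds with $J=1$. Give each node an observation of information $1/20$. By Lemma 1 and induction, every subtree has information at most $1/10$. Markov's inequality and symmetry give $\mathbb P(|H_t-h_u|>1\mid x_t)\le1/4$.

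All the errors $e_u$ are positive. Let $a_j$ be their mean at height $j$, and suppose $a_j\le1/(8d)$. At a node $t$ of height $j+1$, we then have $\mathbb P(\sum_{v\ne u}e_v>1\mid x_t)\le1/4$.

Change the incoming messages from exact to approximate, one at a time. Given $x_t$, and independently of $e_u$, the argument of $f_t$ stays in $[-3,3]$ during the change at $u$ with probability at least $1/2$. On that interval $f_t'\ge\theta_0\operatorname{sech}^23$. Thus $a_{j+1}\ge2a_j$.

Since $a_0=\gamma$, eventually $a_j>1/(8d)$. At that height $\mathbb E[f_t(\hat H_t)-f_t(H_t)]\ge1/(16d)$. The function $m\mapsto\operatorname{artanh}(\theta_0m)$ is $1$-Lipschitz on $[-1,1]$, so we may take $t$ as the root. □

Condition (A3) cannot simply be omitted either. Attach to the root $\lceil\theta^{-2n}\rceil$ paths of length $n$, with correlation $\theta$ on each edge and exactly observed ends. By Lemma 1 the root has information at least $1/2$. Replacing every message into the root by zero injects a KL error of at most $\theta^{2n}$ per message, yet causes an expected KL error of at least $1/4$.

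## 7. Conclusions and Future Directions

On binary symmetric trees with informative messages, the strength of the potentials affects the constant in the error bound but not its existence. Two properties of the Kalman recursion (5) account for this. It controls both the bias and the variance of an error, and its total path weight is bounded by the flow inequality (8).

The result has three main limits. First, it concerns small errors, and does not show that BP recovers from an arbitrary initialization. Second, on graphs with cycles it covers only the iterations before a cycle closes. Passing to infinitely many iterations is an exchange of limits of the kind studied for codes by Korada and Urbanke (2008). Third, the proof is specific to two states. Boundary irrelevance fails for Potts models with sufficiently many states (Gu and Polyanskiy, 2023), so an extension of Theorem 10 to them would need a further hypothesis.

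## Appendix A. Proof of Lemma 6

Choose $n$ with $\theta^{2n}<\eta$, and let $L=2n+1$. Suppose that no $\gamma$ works. Then there is a sequence of nodes as in (a), or of paths as in (b), on which the gains tend to zero.

The SNR of each local observation is at most the gain, so these observations become uninformative. Pass to a subsequence on which the degrees are constant, the edge correlations converge, and the laws of the incoming messages converge weakly on $[-J,J]$. Combining observations and crossing an edge are continuous operations on these laws. The limiting products are bounded by $d_0J$, so their SNRs converge as well.

In the limit there are no local observations, every gain is zero, and every incoming message has information at least $\eta$.

Consider a limiting node with at least two inputs. Zero gain forces equality in Lemma 1 for every division of the inputs into two nonempty groups. The sum over any nonempty proper subset of the inputs therefore has constant modulus. But two inputs with constant moduli $a,b>0$ have a sum whose modulus takes both values $a+b$ and $|a-b|$ with positive probability. Three or more inputs are thus impossible, which proves (a).

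A node with two inputs receives messages of constant modulus and produces one of nonconstant modulus. The modulus remains nonconstant through nodes with a single input, because each $f_t$ involved is odd and strictly increasing. So at most one node on the limiting path has two inputs.

The path therefore contains $n$ consecutive nodes with a single input. The message entering the highest of them has information at most $\theta^{2n}<\eta$. This contradiction proves (b). □

## References

E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. In *Conference on Learning Theory*, 2021.

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 1998.

W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 10(2):410–433, 2000.

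Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. In *Conference on Learning Theory*, 2023.

S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

S. B. Hopkins and A. Li. Adversarially-robust inference on trees via belief propagation. In *Conference on Learning Theory*, 2024.

A. T. Ihler, J. W. Fisher III, and A. S. Willsky. Loopy belief propagation: Convergence and effects of message errors. *Journal of Machine Learning Research*, 6:905–936, 2005.

V. Jain, F. Koehler, J. Liu, and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. In *Conference on Learning Theory*, 2019.

H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 37:1463–1481, 1966.

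S. B. Korada and R. Urbanke. Exchange of limits: Why iterative decoding works. arXiv:0802.1327, 2008.

J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of loopy belief propagation. In *Uncertainty in Artificial Intelligence*, 2005.

E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Annals of Applied Probability*, 26(4), 2016.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

X. Shi, D. Schonfeld, and D. Tuninetti. Message error analysis of loopy belief propagation for the sum-product algorithm. arXiv:1009.2305, 2010.

Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory*, 70(3), 2024.
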